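\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\xh}{\hat x}
\newcommand{\xt}{\tilde x}
\newcommand{\bsig}{\bar\Sigma}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Uc}{\mathcal U}
\newcommand{\CE}{\pi^{CE}}
\newcommand{\OL}{\pi^{OL}}
\newcommand{\eps}{\varepsilon}

\title{Under Bilinear Observations, Certainty Equivalence Has Linear Regret\\ Exactly When Feedback Helps: Sharp Thresholds in Every Dimension}
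\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a measurement is bilinear in the action and the state, a controller that stops acting also stops observing. For scalar linear-quadratic systems of this kind, Maynard-Zhang et al.\ found a bounded interval of information strengths $q$ on which certainty-equivalent (CE) control loses $\Omega(T)$ against the optimal policy over a horizon $T$. We determine exactly when this loss occurs, for states and actions of any dimension. A linear matrix inequality defines a critical level of measurement noise. At or above this level, the optimal, CE, and open-loop (OL) costs are within $O(1)$ of each other. At every lower level, both CE and OL have regret $\Theta(T)$. In the scalar case the critical strength is $q_\star=(1-A^2)(1-D^2)^2/(4(1-AD)^2)$, where $A$ and $D$ are the open-loop and closed-loop coefficients. We also show that a Lyapunov exponent governs the comparison between CE and OL. For scalar systems with nonzero initial mean, the advantage of CE over OL is $O(1)$, $\Theta(\sqrt T)$, or $\Theta(T)$ according as this exponent is negative, zero, or positive. The proofs couple different policies through a common sequence of Kalman innovations.
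\end{abstract}

\section{Introduction}

In a partially observed control problem, an action can change what the controller will later know. This dual effect \citep{barshalom} is absent from the classical linear-quadratic-Gaussian problem, where it is optimal to apply the full-information gain to the Kalman estimate. With bilinear observations, this certainty-equivalent (CE) rule can be suboptimal \citep{sattar}, and planning over beliefs can outperform it in experiments \citep{cao}. The mechanism resembles the turn-off phenomenon of adaptive control \citep[see][]{klenske}: small actions give poor measurements, which keep the actions small. General upper bounds on the loss of CE policies are given by \citet{bozkurt}.

The closest work to ours is that of \citet{source}, who asked how the gaps between optimal, CE, and open-loop (OL) control grow with the horizon $T$. For scalar systems they introduced an information strength $q$ and thresholds $q_1<q_2<q_3<q_4$. They showed that the advantage of optimal control over OL is bounded for $q<q_1$ and linear for $q>q_2$, and that the advantage of CE over OL is bounded for $q<q_3$ and linear for $q>q_4$. Their main theorem is the resulting linear gap between CE and optimal control for $q_2<q<q_3$. This leaves open the two transition windows $[q_1,q_2]$ and $[q_3,q_4]$, the regret of CE for every $q\ge q_3$, and all multivariate systems. The regret of CE at large $q$ calls for a different argument, because there both CE and optimal control beat OL by a linear amount.

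Our tools have several classical sources. The link between indefinite quadratic costs and linear matrix inequalities (LMIs) goes back to \citet{willems}; see \citet{rami} for control-dependent noise. Contraction of the Riccati map was developed by \citet{bougerol}. Lyapunov exponents are the standard criterion for persistence of a random system near an absorbing set \citep{schreiber,benaim}, and \citet{nguyen} prove extinction in time average for critical population models. Our contributions are the following.

\begin{enumerate}
\item In every dimension, we find the exact noise level $\sigma_\star$ below which optimal control has an unbounded advantage over OL, and we settle the critical level itself. For scalar systems this gives a closed-form threshold $q_\star\in[q_1,q_2)$.
\item Our main result is that CE has regret $\Theta(T)$ against the optimal policy at \emph{every} noise level below $\sigma_\star$, and regret $O(1)$ otherwise. In the scalar case, the interval $(q_2,q_3)$ is replaced by $(q_\star,\infty)$, which cannot be enlarged.
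\item We compare CE with OL through a Lyapunov exponent. In the scalar case this gives the exact threshold $q_{CE}\in(q_3,q_4]$, at which a new growth rate $\Theta(\sqrt T)$ appears.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|c}
\hline
Regime & Range & $R_T(\pi^\star,\OL)$ & $R_T(\CE,\OL)$ & $R_T(\pi^\star,\CE)$\\ \hline
Low info. & $q\le q_\star$ & $O(1)$ & $O(1)$ & $O(1)$\\
Separation & $q_\star<q<q_{CE}$ & $\Theta(T)$ & $O(1)$ & $\Theta(T)$\\
Critical & $q=q_{CE}$ & $\Theta(T)$ & $\Theta(\sqrt T)$ & $\Theta(T)$\\
High info. & $q>q_{CE}$ & $\Theta(T)$ & $\Theta(T)$ & $\Theta(T)$\\ \hline
\end{tabular}
\caption{The complete scalar classification for a nonzero initial mean. $R_T(\pi,\pi')$ is the cost of $\pi'$ minus the cost of $\pi$. For a zero initial mean, $R_T(\CE,\OL)=0$ and the other two gaps are as shown.}
\label{tab}
\end{table}

\section{Preliminaries}

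\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sr(\cdot)$ for the spectral radius. For a symmetric matrix $X$, put $X[x]=x^\top Xx$. The letter $Z$ denotes a standard Gaussian variable. Constants in $\lesssim$, $\asymp$, $O$, $\Omega$, $\Theta$, and the constants $C_1,C_2,\dots$, may depend on the problem instance but not on the time, the horizon, or the policy. We fix one rate $\rho\in(0,1)$, close enough to $1$ for all the geometric bounds below.

\paragraph{Policies.}
A policy chooses each action $u_t$ as a measurable function of $H_t=(u_0,y_0,\dots,u_{t-1},y_{t-1})$, where the $y_s$ are the observations. It is open-loop if its actions are deterministic.

\paragraph{Objectives.}
For states $x_t$ and a stage cost $c$, set
\[
J_T(\pi)=\E_\pi\sum_{t=0}^Tc(x_t,u_t),\qquad R_T(\pi,\pi')=J_T(\pi')-J_T(\pi).
\]
We read $J_T(\pi^\star)$ as $\inf_\pi J_T(\pi)$, so no result depends on the existence of a minimizer.

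\section{Linear-Gaussian Control With Bilinear Observation}

\subsection{Overview of the Main Results}

The following theorem uses the model of Section~\ref{sec:model} and the number $\sigma_\star$ defined in Section~\ref{sec:strength}.

\begin{theorem}\label{thm:main}
Let the dimensions and the initial mean be arbitrary, and let $\sigma>0$ be the standard deviation of the measurement noise.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma\ge\sigma_\star$, then $R_T(\pi^\star,\OL)$, $R_T(\CE,\OL)$, and $R_T(\pi^\star,\CE)$ are all $O(1)$.
\item If $\sigma<\sigma_\star$, then $R_T(\pi^\star,\OL)=\Theta(T)$ and $R_T(\pi^\star,\CE)=\Theta(T)$.
\end{enumerate}
\end{theorem}

Thus CE attains the optimal long-run average cost only on those instances where ignoring the observations does too. Parts (a) and (b) are Theorems~\ref{thm:low} and~\ref{thm:sep} below.

\subsection{Model and Kalman Filtering}\label{sec:model}

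\paragraph{Model.}
We use the model of \citet{source}, with no further assumptions. For $x_t\in\R^n$, $u_t\in\R^p$, and $y_t\in\R$,
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t,\qquad c(x,u)=Q[x]+R[u]+2u^\top Sx.
\]
The variables $x_0\sim\mathcal N(\mu_x,\bsig)$, $w_t\sim\mathcal N(0,\Sigma_w)$, and $z_t\sim\mathcal N(0,\sigma^2)$ are independent, and $\bsig=A\bsig A^\top+\Sigma_w$. The assumptions are $\sr(A)<1$, $\Sigma_w\succ0$, $\sigma>0$, $R\succ0$, and $Q-S^\top R^{-1}S\succ0$. In particular, $c(x,u)\asymp|x|^2+|u|^2$.

\paragraph{Kalman filtering.}
Under any policy, $x_t\mid H_t\sim\mathcal N(\xh_t,\Sigma_t)$, with parameters given by the Kalman filter \citep[Lemma~1]{sattar}. Define $\Delta_t=\bsig-\Sigma_t$ and
\[
Z_t=\frac{y_t-u_t^\top C\xh_t}{\sqrt{\sigma^2+\Sigma_t[C^\top u_t]}},\qquad
v(\Sigma,u)=\frac{A\Sigma C^\top u}{\sqrt{\sigma^2+\Sigma[C^\top u]}},\qquad v_t=v(\Sigma_t,u_t).
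\]
Starting from $(\xh_0,\Sigma_0)=(\mu_x,\bsig)$, the filter reads
\begin{equation}\label{eq:belief}
\xh_{t+1}=A\xh_t+Bu_t+v_tZ_t,\qquad \Delta_{t+1}=A\Delta_tA^\top+v_tv_t^\top.
\end{equation}
Cauchy--Schwarz gives $v_tv_t^\top\preceq A\Sigma_tA^\top$, and hence
\begin{equation}\label{eq:basic}
\Sigma_w\preceq\Sigma_t\preceq\bsig,\qquad |v_t|\lesssim\min\{1,|u_t|\}.
\end{equation}

Given $H_t$, the innovation $Z_t$ is standard Gaussian, so the $Z_t$ are i.i.d.\ under every policy. Let $\Fc_t$ be generated by $Z_0,\dots,Z_{t-1}$, and let $\E_t=\E[\,\cdot\mid\Fc_t]$. A \emph{control} is a sequence $(u_t)$ with $u_t$ measurable with respect to $\Fc_t$. Given the past and $u_t$, each of $y_t$ and $Z_t$ determines the other. By induction, every policy defines a control, and every control is implemented by a policy. We therefore run all controls on the same sequence $(Z_t)$. We also allow \eqref{eq:belief} to start from any \emph{belief} $(x,\Sigma)$ with $\Sigma_w\preceq\Sigma\preceq\bsig$, for which \eqref{eq:basic} still holds.

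\subsection{Benchmark Policies}

Starting from $P_{T+1}=0$, the Riccati recursion is
\[
N_t=R+B^\top P_{t+1}B,\quad K_t=-N_t^{-1}(B^\top P_{t+1}A+S),\quad P_t=Q+A^\top P_{t+1}A-K_t^\top N_tK_t.
\]
Put $D_t=A+BK_t$. The policy $\CE$ plays $K_t\xh_t$. The best open-loop policy $\OL$ plays $K_t\E x_t$, and its cost is $P_0[\mu_x]+(T+1)\tr(Q\bsig)$. The matrices $P_t,N_t,K_t,D_t$ are within $O(\rho^{T-t})$ of stationary limits $P,N,K,D$, and $\sr(D)<1$. These standard facts are collected in \citet[Appendix~A]{source}; the convergence is due to \citet{hager}.

\subsection{Information Strength}\label{sec:strength}

Let $\Phi=A\bsig C^\top$, let $G$ solve $G=Q+A^\top GA$, and let $\Gamma=G-P$. Then $\Gamma=K^\top NK+A^\top\Gamma A$, so $\Gamma\succeq0$. Consider the following LMI in a symmetric matrix $X$:
\begin{equation}\label{eq:lmi}
\begin{pmatrix}
Q+A^\top XA-X & S^\top+A^\top XB\\
S+B^\top XA & R+B^\top XB-\sigma^{-2}\Phi^\top(G-X)\Phi
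\end{pmatrix}\succeq0.
\end{equation}
The \emph{critical noise level} is
\[
\sigma_\star=\inf\{\sigma>0:\ \text{\eqref{eq:lmi} has a solution}\}.
\]
When $n=p=1$, the information strength of \citet{source} is $q=\Phi^2K^2/\sigma^2$.

\begin{proposition}\label{prop:threshold}
The number $\sigma_\star$ is finite, and \eqref{eq:lmi} is feasible for every $\sigma>\sigma_\star$. Moreover, $\sigma_\star>0$ if and only if $\Gamma\Phi\ne0$. When $n=p=1$,
\[
\sigma<\sigma_\star\iff q>q_\star:=\frac{(1-A^2)(1-D^2)^2}{4(1-AD)^2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lmi}. In particular, $\sigma_\star$ can be computed by bisection over semidefinite feasibility problems. The expression for $q_\star$ appears in \citet[Appendix~G]{source} as an algebraic upper bound on $q_1$, in a calculation which shows that $q_1\le q_\star<q_2$. It is not identified there as a threshold.

A second quantity describes CE near the uninformed belief $(0,\bsig)$. There, the estimate is approximately multiplied at each step by $M_t=D+\sigma^{-1}Z_t\Phi K$. Write $M^{(k)}=M_{k-1}\cdots M_0$, with $M^{(0)}=I$, and let
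\[
\lambda=\lim_{k\to\infty}\frac1k\E\log\|M^{(k)}\|\in[-\infty,\infty)
\]
be the top Lyapunov exponent. In the scalar case, $\lambda=\E\log|D+\sqrt qZ|$.

\section{Results}

The dimensions $n$ and $p$ are arbitrary unless stated otherwise.

\subsection{Regret Decomposition}

Define the excess stage cost $e_t=c(\xh_t,u_t)-\tr(Q\Delta_t)$. The first two identities below are multivariate variants of the decompositions of \citet{source}.

\begin{proposition}\label{prop:decomp}
For every policy $\pi$,
\begin{equation}\label{eq:decomp}
R_T(\pi,\OL)=P_0[\mu_x]-\sum_{t=0}^T\E e_t.
\end{equation}
Under $\CE$, we have $R_T(\CE,\OL)=\sum_{t=0}^T\E\tr(K_t^\top N_tK_t\Delta_t)\ge0$. Furthermore, with $\eps_t=|\xh_t|^2+\|\Delta_t\|+\rho^{T-t}$,
\begin{equation}\label{eq:equiv}
1+R_T(\CE,\OL)\asymp1+\sum_{t=0}^T\E|v_t|^2\asymp1+\sum_{t=0}^T\E\eps_t.
\end{equation}
\end{proposition}

Appendix~\ref{app:decomp} contains the proof. All three gaps are therefore nonnegative, and since $c\ge0$,
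\begin{equation}\label{eq:sum}
R_T(\pi^\star,\CE)+R_T(\CE,\OL)=R_T(\pi^\star,\OL)\le J_T(\OL)=O(T).
\end{equation}

\subsection{Bounded Optimal-Control Advantage}

\begin{theorem}[Low Information Regime]\label{thm:low}
If $\sigma\ge\sigma_\star$, then $R_T(\pi^\star,\OL)=O(1)$. By \eqref{eq:sum}, the other two gaps are also $O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. The LMI describes a linearized problem in which $v(\Sigma,u)$ is replaced by $\Phi u/\sigma$. For scalar systems, this replacement overstates the value of each observation. For matrices, $\Sigma\preceq\bsig$ does not imply $\Sigma Y\Sigma\preceq\bsig Y\bsig$ for $Y\succeq0$, so that step-by-step comparison is unavailable. We show instead that the linearization overstates the \emph{accumulated} information. The upper-left block of \eqref{eq:lmi} supplies the positivity needed to use this weaker fact.

\subsection{Bounded CE Advantage}

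\begin{theorem}\label{thm:sub}
If $\lambda<0$, then $R_T(\CE,\OL)=O(1)$.
\end{theorem}

\begin{proposition}\label{prop:window}
If $\sigma_\star>0$, there is $\sigma_0<\sigma_\star$ such that $\lambda<0$ for every $\sigma>\sigma_0$.
\end{proposition}

Both are proved in Appendix~\ref{app:sub}. Together with Theorem~\ref{thm:main}, they show that every system with $\Gamma\Phi\ne0$ has an interval of noise levels on which optimal control gains $\Theta(T)$ over OL while CE gains $O(1)$. \citet[Appendix~H]{source} observed such an interval numerically in a three-dimensional example.

\subsection{Linear and Critical CE Advantage}

If $\mu_x=0$, then CE and OL both play zero at all times. Otherwise, a positive exponent keeps CE active.

\begin{theorem}[High Information Regime]\label{thm:super}
Suppose that $\mu_x\ne0$, that $D$ is invertible, and that $D$ and $\Phi K$ have no common invariant subspace other than $\{0\}$ and $\R^n$. If $\lambda>0$, then $R_T(\CE,\OL)=\Theta(T)$.
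\end{theorem}

For scalar systems we can also treat $D=0$ and $\lambda=0$.

\begin{theorem}[Scalar Trichotomy]\label{thm:scalar}
Let $n=p=1$ and $\mu_x\ne0$. The equation $\E\log|D+\sqrt qZ|=0$ has a unique positive root $q_{CE}$, and
\[
R_T(\CE,\OL)=\begin{cases}O(1)&\text{if }q<q_{CE},\\ \Theta(\sqrt T)&\text{if }q=q_{CE},\\ \Theta(T)&\text{if }q>q_{CE}.\end{cases}
\]
Moreover, $2<q_{CE}\le2e^{\gamma_E}-D^2=q_4$, where $\gamma_E$ is Euler's constant.
\end{theorem}

The proofs, in Appendix~\ref{app:super}, build on the logarithmic drift argument of \citet[Appendix~F]{source}. For comparison, $q_3=1-D^2\le1$. In their example $A=0.8$, $B=Q=R=1$, $S=0$, the earlier separation interval is approximately $(0.218,0.886)$. The exact interval $(q_\star,q_{CE})$ is approximately $(0.133,3.447)$, and CE has linear regret on all of $(q_\star,\infty)$.

\subsection{Probing Policy}\label{sec:probe}

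We first obtain a control that gains at a linear rate from any starting belief.

\begin{proposition}\label{prop:periodic}
If $\sigma<\sigma_\star$, there are a uniformly bounded control $u^\circ=(u^\circ_t)_{t\ge0}$ and constants $g,C_1>0$ such that, from every initial belief $(x,\Sigma)$ and for every $L\ge1$,
\[
\sum_{t=0}^{L-1}\E e_t\le-gL+C_1(1+|x|^2).
\]
\end{proposition}

This beats OL, but it need not beat CE, whose own rate of gain may exceed $g$. We therefore use $u^\circ$ only when CE is about to be idle.

The policy $\pi^P$ maintains a \emph{shadow} belief $(\xt_t,\tilde\Sigma_t)$. The shadow starts at $(\mu_x,\bsig)$ and follows \eqref{eq:belief} with actions $K_t\xt_t$, driven by the innovations that $\pi^P$ actually observes. Thus it has exactly the law of the CE belief process. Given $L\ge1$ and $\delta\in(0,1]$, divide the times $0,\dots,T$ into blocks starting at $kL$, for $0\le k\le\lfloor T/L\rfloor$. Call block $k$ \emph{active} if $k<\lfloor T/L\rfloor$ and $|\xt_{kL}|\le\delta$.
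\begin{enumerate}
\item In an active block, play $u_{kL+j}=u^\circ_j(Z_{kL},\dots,Z_{kL+j-1})$ for $0\le j<L$.
\item In every other block, play the shadow action $K_t\xt_t$.
\end{enumerate}

\begin{theorem}[Separation at Every Subcritical Noise Level]\label{thm:sep}
If $\sigma<\sigma_\star$, there are $L$ and $\delta$, independent of $T$, such that $R_T(\pi^P,\CE)=\Omega(T)$. By \eqref{eq:sum}, both $R_T(\pi^\star,\CE)$ and $R_T(\pi^\star,\OL)$ are then $\Theta(T)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:probe}. Playing $K_t\xt_t$ rather than $K_t\xh_t$ is what makes the comparison possible. Two beliefs fed the same actions and innovations approach each other exponentially fast, even when $\lambda>0$. An active block thus gains about $gL$, while its effect on all later costs is bounded independently of $L$.

\section{Conclusion}

One LMI decides, in every dimension, both whether feedback has an unbounded advantage over open-loop control and whether CE has linear regret. For scalar systems, Table~\ref{tab} gives the order of all three gaps at every information strength. For multivariate systems, the order of the gap between CE and OL remains open when $\lambda=0$, and when $\lambda>0$ but the algebraic hypotheses of Theorem~\ref{thm:super} fail. We have also not determined the constants in the linear rates.

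\appendix

\section{Bilinear Kalman Filtering Tools}

\begin{lemma}[Forgetting]\label{lem:forget}
Let two belief processes have $\Fc_i$-measurable, square-integrable values at time $i$, and use the same square-integrable actions $u_i,\dots,u_j$. Put $U_t=|\xh_t-\xh'_t|^2+\|\Sigma_t-\Sigma'_t\|^2$. Then
\begin{align*}
\E_iU_t&\lesssim\rho^{2(t-i)}U_i &&(i\le t\le j+1),\\
\E_i|e_t-e'_t|&\lesssim\rho^{t-i}\Big(U_i+\sqrt{U_i}\,\sqrt{1+\E_i(|\xh_t|^2+|u_t|^2)}\Big)&&(i\le t\le j).
\end{align*}
\end{lemma}

\begin{proof}
With $b=C^\top u$, the covariance update is
\[
\mathcal R_u(\Sigma)=\Sigma_w+\min_{k\in\R^n}\big\{(A-kb^\top)\Sigma(A-kb^\top)^\top+\sigma^2kk^\top\big\},
\]
where the Kalman gain attains the minimum in the semidefinite order. Hence $\mathcal R_u$ is monotone. Choose $\eta\in(0,1)$ with $\Sigma_w\succeq\eta\bsig$. For $\Sigma\preceq\bsig$ and $a\ge0$,
\[
\mathcal R_u((1+a)\Sigma)\preceq(1+a)\mathcal R_u(\Sigma)-a\Sigma_w\preceq(1+(1-\eta)a)\mathcal R_u(\Sigma).
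\]
At time $i$, each covariance is at most $1+a$ times the other for some $a\lesssim\sqrt{U_i}$. Iteration gives $\|\Sigma_t-\Sigma'_t\|\lesssim(1-\eta)^{t-i}\sqrt{U_i}$ on every path.

Put $d=\sqrt{\sigma^2+\Sigma[b]}$, so that $d\gtrsim|b|$. The derivative of $v(\Sigma,u)$ in a symmetric direction $W$ is $AWb/d-A\Sigma b\,W[b]/(2d^3)$. Thus $v$ is Lipschitz in $\Sigma$ on $\Sigma_w\preceq\Sigma\preceq\bsig$, uniformly in $u$. The actions cancel in the difference of the means, so
\[
\E_i|\xh_t-\xh'_t|^2=|A^{t-i}(\xh_i-\xh'_i)|^2+\sum_{s=i}^{t-1}\E_i|A^{t-1-s}(v_s-v'_s)|^2.
\]
The first bound follows for $\rho>\max\{\sr(A),1-\eta\}$. The second follows from $|e_t-e'_t|\lesssim U_t+\sqrt{U_t}\,(1+|\xh_t|+|u_t|)$ and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $i\le t$.
\begin{enumerate}[label=(\alph*)]
\item If $|u_s|\le b$ for $i\le s<t$, then $\E_i|\xh_t|^2\lesssim\rho^{2(t-i)}|\xh_i|^2+1+b^2$.
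\item Under $\CE$,
\[
\E_i|\xh_t|^2\lesssim\rho^{2(t-i)}|\xh_i|^2+\sum_{s=i}^{t-1}\rho^{2(t-s)}\E_i|v_s|^2\lesssim\rho^{2(t-i)}|\xh_i|^2+1.
\]
\item For all $r,\delta>0$ there are $\ell\ge1$ and $\theta>0$, independent of $T$ and $i$, such that under $\CE$,
\[
\Prob\big(|\xh_{i+\ell}|+\|\Delta_{i+\ell}\|\le\delta\mid\Fc_i\big)\ge\theta\quad\text{on }\{|\xh_i|\le r\},\qquad i+\ell\le T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by iterating \eqref{eq:belief} and using \eqref{eq:basic}. Choose an operator norm in which $D$ has norm at most $\rho$. Since $\sum_{t\le T}\|D_t-D\|\lesssim1$, we get $\|D_{t-1}\cdots D_s\|\lesssim\rho^{t-s}$. Iterating $\xh_{t+1}=D_t\xh_t+v_tZ_t$ gives (b).

On the event that $|Z_i|,\dots,|Z_{i+\ell-1}|\le\eta$, the same iteration gives $|\xh_{i+j}|\lesssim\rho^jr+\eta$ for $j\le\ell$. Also $\|\Delta_{i+\ell}\|\lesssim\rho^\ell+\sum_{j<\ell}\rho^{\ell-j}|\xh_{i+j}|^2$. Taking $\ell$ large and $\eta$ small proves (c), with $\theta=\Prob(|Z|\le\eta)^\ell$.
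\end{proof}

\begin{lemma}\label{lem:gram}
Let $\Gamma'=\sum_{j\ge0}(KD^j)^\top KD^j$. Then $\Gamma'[x]\lesssim\Gamma[x]$ for all $x$, with a constant that does not depend on $\sigma$.
\end{lemma}

\begin{proof}
If $\Gamma[x]=\sum_{j\ge0}N[KA^jx]=0$, then $KA^jx=0$ for all $j$. By induction $D^jx=A^jx$, so $\Gamma'[x]=0$. For positive semidefinite matrices, this inclusion of kernels gives the inequality. Neither matrix involves $\sigma$.
\end{proof}

\section{Regret Decomposition}\label{app:decomp}

\subsection{Proof of Proposition~\ref{prop:decomp}}

\begin{proof}
We have $\E[c(x_t,u_t)\mid H_t]=e_t+\tr(Q\bsig)$, which gives \eqref{eq:decomp}. Completing the square shows that, for policies of finite cost, $J_T(\pi)-\sum_t\E N_t[u_t-K_tx_t]$ does not depend on $\pi$. The $t$-th summand is $\tr(K_t^\top N_tK_t\bsig)$ under $\OL$ and $\E\tr(K_t^\top N_tK_t\Sigma_t)$ under $\CE$. This proves the second identity.

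Write $R_T=R_T(\CE,\OL)$. That identity gives $R_T\lesssim\sum_t\E\eps_t$. Lemma~\ref{lem:moments}(b) and \eqref{eq:belief} give $\sum_t\E\eps_t\lesssim1+\sum_t\E|v_t|^2$. It remains to bound the last sum by a multiple of $1+R_T$. Since $\Delta_t$ is bounded and
\[
\tr(K^\top NK\Delta_t)=\tr(\Gamma\Delta_t)-\tr(\Gamma\Delta_{t+1})+\Gamma[v_t],
\]
we have $R_T=\sum_t\E\Gamma[v_t]+O(1)$. Now write $\xh_{t+1}=D\xh_t+v_tZ_t+(D_t-D)\xh_t$. The second moments of the last term have a bounded sum. Iterating and using Lemma~\ref{lem:gram},
\[
\sum_t\E|v_t|^2\lesssim1+\sum_t\E|K\xh_t|^2\lesssim1+\sum_t\E\Gamma'[v_t]\lesssim1+R_T.\qedhere
\]
\end{proof}

\section{The Critical Noise Level}\label{app:lmi}

This section relates \eqref{eq:lmi} to a linearized control problem. Let $\Uc$ be the Hilbert space of controls with $\|u\|_\Uc^2=\sum_{t\ge0}\E|u_t|^2<\infty$. For $x\in\R^n$ and $u\in\Uc$, let
\[
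m_0=x,\qquad m_{t+1}=Am_t+Bu_t+\sigma^{-1}\Phi u_tZ_t,\qquad
\Lc_\sigma(x,u)=\sum_{t\ge0}\E\big(c(m_t,u_t)-\sigma^{-2}G[\Phi u_t]\big).
\]
Because $A$ is stable, $\Lc_\sigma$ is a continuous quadratic form on $\R^n\times\Uc$. With $Y=G-X$, the LMI \eqref{eq:lmi} says that
\begin{equation}\label{eq:diss}
c(x,u)+X[Ax+Bu]-X[x]\ge\sigma^{-2}Y[\Phi u]\qquad\text{for all }x\in\R^n,\ u\in\R^p.
\end{equation}
Its upper-left block gives
\begin{equation}\label{eq:Y}
Y-A^\top YA=Q+A^\top XA-X\succeq0,\qquad\text{and hence}\qquad Y\succeq0.
\end{equation}
We also use the stationary completion of squares
\begin{equation}\label{eq:square}
c(x,u)+P[Ax+Bu]-P[x]=N[u-Kx].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:threshold}}

\begin{proof}
The first sentence is part of Lemma~\ref{lem:alt}. If $\Gamma\Phi=0$, then $X=P$ satisfies \eqref{eq:diss} for every $\sigma$, so $\sigma_\star=0$. Conversely, let $X$ be a solution. Taking $u=Kx$ in \eqref{eq:diss} gives $(P-X)-D^\top(P-X)D\succeq0$, so $X\preceq P$ and $Y\succeq\Gamma$. Taking $x=0$ then gives $N\succeq\sigma^{-2}\Phi^\top\Gamma\Phi$. If $\Gamma\Phi\ne0$, this fails for small $\sigma$.

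Now let $n=p=1$. If $q=0$, then $\Gamma\Phi=0$ and both sides of the claimed equivalence are false. Otherwise, put $a=1-A^2$, $b=D-A=BK$, and $d=1-AD>0$. Substitute $u=Kw$ and $Y=\Gamma y$ in \eqref{eq:diss}, use \eqref{eq:square}, and divide by $\Gamma=NK^2/a$. The condition becomes
\[
a(w-x)^2+(y-1)\big(x^2-(Ax+bw)^2\big)-qyw^2\ge0\qquad\text{for all }x,w.
\]
The matrix of this form is
\[
\begin{pmatrix}ay&-(d+yAb)\\-(d+yAb)&a+b^2-y(b^2+q)\end{pmatrix},
\]
with determinant $(y-1)(d^2-yb^2)-aqy^2$. It is positive semidefinite exactly when $y>0$ and the determinant is nonnegative. With $z=1/y$, feasibility is therefore equivalent to
\[
aq\le\max_{z>0}\,(1-z)(d^2z-b^2)=\frac{(d^2-b^2)^2}{4d^2}.
\]
Since $d^2-b^2=(1-A^2)(1-D^2)$, this is $q\le q_\star$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:alt}
We have $\sigma_\star<\infty$, and \eqref{eq:lmi} is feasible for all $\sigma>\sigma_\star$. The form $\Lc_\sigma(0,\cdot)$ is nonnegative on $\Uc$ if and only if $\sigma\ge\sigma_\star$.
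\end{lemma}

\begin{proof}
For $x=0$, write $m_t=m'_t+\sigma^{-1}m''_t$, where both parts start at zero and
\[
m'_{t+1}=Am'_t+Bu_t,\qquad m''_{t+1}=Am''_t+\Phi u_tZ_t.
\]
Orthogonality of martingale differences gives $\sum_t\E Q[m''_t]=\sum_t\E G[\Phi u_t]$. The terms of order $\sigma^{-2}$ therefore cancel, and $\Lc_\sigma(0,u)=\alpha(u)-\beta(u)/\sigma$, where
\[
\alpha(u)=\sum_t\E c(m'_t,u_t),\qquad\beta(u)=-2\sum_t\E\big[(m''_t)^\top(Qm'_t+S^\top u_t)\big].
\]
These forms do not depend on $\sigma$, and $|\beta(u)|\lesssim\|u\|_\Uc^2\lesssim\alpha(u)$. Also $\beta(u)=0$ for deterministic $u$. Thus $\sigma_1=\sup_{u\ne0}\beta(u)/\alpha(u)$ lies in $[0,\infty)$, and $\Lc_\sigma(0,\cdot)\ge0$ exactly when $\sigma\ge\sigma_1$.

If \eqref{eq:lmi} is feasible, then \eqref{eq:diss} gives
\[
c(m_t,u_t)-\sigma^{-2}G[\Phi u_t]\ge X[m_t]-\E_tX[m_{t+1}].
\]
Summing shows that $\Lc_\sigma(0,\cdot)\ge0$, so $\sigma\ge\sigma_1$.

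If $\sigma>\sigma_1$, then $\Lc_\sigma(0,u)\ge(1-\sigma_1/\sigma)\alpha(u)$ is coercive. Hence $\Lc_\sigma(x,\cdot)$ has a unique minimizer $u^x$, which is linear in $x$, and its minimum is $X[x]$ for a symmetric matrix $X$. Given $x$ and $u_0$, play $u_0$ and then $u^{m_1}$, evaluated on $Z_1,Z_2,\dots$. By linearity this control belongs to $\Uc$. Therefore
\[
X[x]\le c(x,u_0)-\sigma^{-2}G[\Phi u_0]+X[Ax+Bu_0]+\sigma^{-2}X[\Phi u_0],
\]
which is \eqref{eq:diss}. It follows that $\sigma_1=\sigma_\star$.
\end{proof}

\section{Bounded Optimal-Control Advantage}\label{app:low}

Lemma~\ref{lem:nogain} shows that no finite experiment started from $(0,\bsig)$ is profitable. Lemma~\ref{lem:turnpike} bounds the moments of near-optimal policies by an exchange argument of the kind used in turnpike theory. This bound controls the effects of the initial mean and the terminal time, also at $\sigma=\sigma_\star$.

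For a control that vanishes after a deterministic time and starts from $(0,\bsig)$, \eqref{eq:belief} gives, for every symmetric $W$,
\begin{equation}\label{eq:trace}
\sum_{t\ge0}\tr\big((W-A^\top WA)\Delta_t\big)=\sum_{t\ge0}W[v_t].
\end{equation}
If the control is also in $\Uc$, the choice $W=G$ yields
\begin{equation}\label{eq:total}
\sum_{t\ge0}\E e_t=\sum_{t\ge0}\E\big(c(\xh_t,u_t)-G[v_t]\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Take $\pi$ with $J_T(\pi)\le J_T(\pi^\star)+1$, and extend its control by zero after time $T$. By Lemma~\ref{lem:turnpike} and the stability of $A$, we have $\E(|\xh_t|^2+|u_t|^2)\lesssim1$ for all $t\ge0$. Let $e'_t$ be the excess cost of the same control started from $(0,\bsig)$. Lemmas~\ref{lem:forget} and~\ref{lem:nogain} give
\[
\sum_{t\ge0}\E e_t\ge\sum_{t\ge0}\E e'_t-O(1)\ge-O(1).
\]
Also $\sum_{t>T}\E e_t\le\E G[\xh_{T+1}]\lesssim1$. Hence $\sum_{t\le T}\E e_t\ge-O(1)$, and \eqref{eq:decomp} gives $R_T(\pi^\star,\OL)\le R_T(\pi,\OL)+1\lesssim1$.
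\end{proof}

\subsection{Lemmas}

\begin{lemma}[Accumulated information]\label{lem:dom}
Suppose that $Y-A^\top YA\succeq0$ and $\Sigma_0=\bsig$. For every control that vanishes after a deterministic time, on every path,
\[
\sum_{t\ge0}Y[v_t]\le\sigma^{-2}\sum_{t\ge0}Y[\Phi u_t].
\]
\end{lemma}

\begin{proof}
Both sides are functions of the realized actions alone, so we may take the actions to be deterministic. Then $x_t$ and $\mathbf y=(y_0,\dots,y_{t-1})$ are jointly Gaussian, with
\[
\Cov(x_t)=\bsig,\qquad\Cov(x_t,y_s)=A^{t-1-s}\Phi u_s,\qquad\Cov(\mathbf y)\succeq\sigma^2I.
\]
Consequently,
\[
\Delta_t=\Cov(x_t,\mathbf y)\Cov(\mathbf y)^{-1}\Cov(\mathbf y,x_t)\preceq\sigma^{-2}\sum_{s<t}(A^{t-1-s}\Phi u_s)(A^{t-1-s}\Phi u_s)^\top.
\]
Take the trace against $Y-A^\top YA\succeq0$ and sum over $t$. The left side becomes $\sum_tY[v_t]$ by \eqref{eq:trace}, and the right side telescopes to $\sigma^{-2}\sum_sY[\Phi u_s]$.
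\end{proof}

\begin{lemma}\label{lem:nogain}
Let $\sigma\ge\sigma_\star$, and let $u\in\Uc$ vanish after a deterministic time. Starting from $(0,\bsig)$, we have $\sum_{t\ge0}\E e_t\ge0$.
\end{lemma}

\begin{proof}
Suppose first that $\sigma>\sigma_\star$, and let $X$ solve \eqref{eq:lmi}. We have $\E_tX[\xh_{t+1}]=X[A\xh_t+Bu_t]+X[v_t]$. Summing \eqref{eq:diss} along the belief process, and then using \eqref{eq:Y} and Lemma~\ref{lem:dom}, gives
\[
\sum_t\E\big(c(\xh_t,u_t)-X[v_t]\big)\ge\sigma^{-2}\sum_t\E Y[\Phi u_t]\ge\sum_t\E Y[v_t].
\]
Since $X+Y=G$, the claim follows from \eqref{eq:total}.

For $\sigma=\sigma_\star>0$, keep $u$ fixed as a function of the innovations. The finitely many nonzero $v_t$ are continuous in $\sigma$ on every path, and are bounded uniformly in $\sigma$. By dominated convergence and the stability of $A$, \eqref{eq:total} is continuous in $\sigma$. Let $\sigma\downarrow\sigma_\star$.
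\end{proof}

\begin{lemma}\label{lem:turnpike}
If $J_T(\pi)\le J_T(\pi^\star)+1$, then $a_t:=\E(|\xh_t|^2+|u_t|^2)\lesssim1$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Each $a_t$ is finite because the cost is finite. Set $a_t=0$ outside $[0,T]$. Fix $\tau\in[0,T]$ and an integer $r\ge0$, and let $[i,j]=[\tau-r,\tau+r]\cap[0,T]$. Let $u'$ be zero on $[i,j]$ and equal to $u$, as a function of the innovations, elsewhere. The two belief processes agree up to time $i$, and $\E|\xh_i|^2\lesssim1+a_{i-1}$. Lemma~\ref{lem:moments}(a) and the coercivity of $c$ give
\[
\sum_{t=i}^j\E e'_t\lesssim r+1+a_{i-1},\qquad\sum_{t=i}^ja_t\lesssim\sum_{t=i}^j\big(\E e_t+\tr(Q\bsig)\big).
\]
If $j<T$, then $\E U_{j+1}\lesssim1+a_{i-1}+a_{j+1}$, and Lemma~\ref{lem:forget} gives
\[
\sum_{t=j+1}^T\E|e_t-e'_t|\lesssim1+a_{i-1}+\sum_{k\ge1}\rho^ka_{j+k}.
\]
Near-optimality gives $\sum_{t\le T}\E e_t\le1+\sum_{t\le T}\E e'_t$. With $F(r)=\sum_{|t-\tau|\le r}a_t$, these estimates imply
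\[
F(r)\le C_2(r+1)+C_2\sum_{k\ge1}\rho^k\big(F(r+k)-F(r)\big)\qquad\text{for all }r\ge0.
\]
Since $F$ is bounded, $F(r)-C_2r$ attains its maximum at some $r_*$. There $F(r_*+k)-F(r_*)\le C_2k$, so
\[
a_\tau=F(0)\le F(r_*)-C_2r_*\le C_2+C_2^2\sum_{k\ge1}k\rho^k.\qedhere
\]
\end{proof}

\section{Bounded CE Advantage}\label{app:sub}

Under $\CE$, the estimate satisfies
\begin{equation}\label{eq:mult}
\xh_{t+1}=(D_t+Z_t\Lambda_t)\xh_t,\qquad\Lambda_t=\frac{A\Sigma_tC^\top K_t}{\sqrt{\sigma^2+\Sigma_t[C^\top K_t\xh_t]}}.
\end{equation}
The matrices $\Lambda_t$ are bounded and $\Fc_t$-measurable, and
\begin{equation}\label{eq:pert}
\|D_t+Z_t\Lambda_t-M_t\|\lesssim(1+|Z_t|)\eps_t.
\end{equation}
We use a fractional moment to obtain contraction near $(0,\bsig)$, and Lemma~\ref{lem:moments}(c) to reach that neighborhood.

\subsection{Proof of Theorem~\ref{thm:sub}}

\begin{proof}
Choose $k$ with $\E\log\|M^{(k)}\|<0$. Since $(a^\nu-1)/\nu$ decreases to $\log a$ as $\nu\downarrow0$, there is $\nu\in(0,1]$ with $\E\|M^{(k)}\|^\nu<1$. By submultiplicativity, the function
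\[
\phi(x)=\sum_{j\ge0}\E|M^{(j)}x|^\nu
\]
satisfies $|x|^\nu\le\phi(x)\lesssim|x|^\nu$. It is subadditive, and $\E\phi(M_0x)=\phi(x)-|x|^\nu$. By \eqref{eq:pert}, \eqref{eq:belief}, and $|v_t|^2\lesssim\min\{1,|\xh_t|^\nu\}$,
\begin{align*}
\E_t\phi(\xh_{t+1})&\le\phi(\xh_t)-(1-C_3\eps_t^\nu)|\xh_t|^\nu,\\
\tr(G\Delta_{t+1})&\le\tr(G\Delta_t)-\tr(Q\Delta_t)+C_3|\xh_t|^\nu.
\end{align*}
Let $V_t=\phi(\xh_t)+\tr(G\Delta_t)/(4C_3)$. Since $G\succeq Q\succ0$, there are $\delta,\gamma\in(0,1)$ and $t_0$ such that $\E_tV_{t+1}\le\gamma V_t$ whenever $V_t\le\delta$ and $t\le T-t_0$. Hence $W_t=\min\{1,V_t/\delta\}$ is a supermartingale up to time $T-t_0$, and $\E_tW_{t+1}\le\gamma W_t$ when $W_t<1$. Also $|v_t|^2\lesssim W_t$.

Fix $r>0$. Lemma~\ref{lem:moments}(c) gives $\ell$ and $\theta>0$, depending on $r$, such that $\Prob(W_{t+\ell}\le1/2\mid\Fc_t)\ge\theta$ when $|\xh_t|\le r$. Put $\gamma_r=\max\{\gamma,1-\theta/2\}$. Treating $W_t<1$ and $W_t=1$ separately, we get
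\[
(1-\gamma_r)\,\E\big[W_t\mathbf 1\{|\xh_t|\le r\}\big]\le\E W_t-\E W_{t+\ell}\qquad(t\le T-t_0-\ell).
\]
The right sides sum to at most $\ell$. By Markov's inequality and \eqref{eq:equiv},
\[
\sum_{t=0}^T\E W_t\le t_0+\ell+\frac{\ell}{1-\gamma_r}+\frac{C_4}{r^2}\Big(1+\sum_{t=0}^T\E W_t\Big),
\]
where $C_4$ does not depend on $r$. Taking $r^2=2C_4$ gives $\sum_t\E W_t\lesssim1$, and \eqref{eq:equiv} finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}

\begin{proof}
Let $\mathcal T_\sigma(W)=\E[M_0WM_0^\top]$ act on symmetric matrices. Then $\sr(\mathcal T_\sigma)<1$ if and only if $\sum_k\E|M^{(k)}x|^2<\infty$ for all $x$. In that case $\lambda<0$ by Jensen's inequality. The spectral radius is continuous in $\sigma$ and is less than $1$ for large $\sigma$. Let $\sigma_0$ be the largest $\sigma$ with $\sr(\mathcal T_\sigma)\ge1$, or $0$ if there is none. Suppose that $\sigma_0\ge\sigma_\star$.

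For $\sigma>\sigma_0$ and $w\in\R^p$, run the linearized system from $m_0=0$ with $u_0=w$ and $u_t=Km_t$ for $t\ge1$. This control is in $\Uc$. By Lemma~\ref{lem:alt} and \eqref{eq:square},
\[
0\le\Lc_\sigma(0,u)=N[w]-\sigma^{-2}\sum_{t\ge0}\E\Gamma[\Phi u_t].
\]
For $t\ge1$ we have $m_t=D^{t-1}Bw+\sigma^{-1}\sum_{s<t}D^{t-1-s}\Phi u_sZ_s$, so
\[
\sum_{t\ge1}\E|u_t|^2=\Gamma'[Bw]+\sigma^{-2}\sum_{t\ge0}\E\Gamma'[\Phi u_t].
\]
By Lemma~\ref{lem:gram}, this stays bounded as $\sigma\downarrow\sigma_0$, and therefore so does $\sum_t\E|m_t|^2$. Since $\E m_1m_1^\top\succeq\sigma^{-2}\Phi ww^\top\Phi^\top$, Fatou's lemma gives $\sum_k\E|M^{(k)}\Phi w|^2<\infty$ at $\sigma=\sigma_0$, for every $w$. Finally, orthogonality gives
\[
\E|M^{(k)}x|^2=|D^kx|^2+\sigma^{-2}\sum_{j<k}\E|M^{(k-1-j)}\Phi KD^jx|^2.
\]
This is summable in $k$ at $\sigma=\sigma_0$, which contradicts $\sr(\mathcal T_{\sigma_0})\ge1$.
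\end{proof}

\section{Linear and Critical CE Advantage}\label{app:super}

Throughout this section the policy is $\CE$, $R_T=R_T(\CE,\OL)$, and $\xi_t=\log|\xh_t|$. Superscripts $\pm$ denote positive and negative parts. Lemma~\ref{lem:moments}(b) gives $\E\xi_t^+\lesssim1$. The density of $\kappa Z$ on $[-3/2,-1/2]$ is bounded uniformly in $\kappa\ne0$, so
\begin{equation}\label{eq:ball}
\sup_{\kappa\in\R}\Prob(|1+\kappa Z|\le a)\lesssim a\qquad(0<a\le1/2).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:super}}

\begin{proof}
We use the following law of large numbers \citep[Theorem~4.28]{bq}. Suppose i.i.d.\ invertible matrices satisfy $\E\log\max\{\|M_0\|,\|M_0^{-1}\|\}<\infty$, and no proper nonzero subspace is almost surely invariant. Then $k^{-1}\E\log|M^{(k)}x|\to\lambda$ uniformly over unit vectors $x$. Here $\det M_0$ is a nonzero polynomial in $Z_0$, which gives invertibility and the moment condition. An almost surely invariant subspace would be invariant under both $D$ and $\Phi K$. We can therefore fix $k$ with $\E\log|M^{(k)}x|\ge2$ for all unit $x$.

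Choose $t_0$ so that $\|D_t^{-1}\|\lesssim1$ for $t\le T-t_0$. For a unit vector $x$, projection onto $D_tx$ gives $|(D_t+Z_t\Lambda_t)x|\ge|D_tx|\,|1+\kappa Z_t|$, where $\kappa$ does not depend on $Z_t$. By \eqref{eq:ball} and the boundedness of $\Lambda_t$, for these times we have $\xh_t\ne0$ almost surely and $\E_t(\xi_{t+1}-\xi_t)^2\lesssim1$.

For $t+k\le T-t_0$, the drift $\E_t(\xi_{t+k}-\xi_t)$ is a bounded function of $(T-t,\xh_t,\Sigma_t)$. We claim that it is at least $1$ when $\eps_t$ is sufficiently small. Otherwise, take a sequence of such triples with drift below $1$, $\eps_t\to0$, and $\xh_t/|\xh_t|\to x$. For fixed $Z_t,\dots,Z_{t+k-1}$, induction gives $\eps_{t+j}\to0$ for $j\le k$. By \eqref{eq:pert}, $\xh_{t+k}/|\xh_t|\to M_{t+k-1}\cdots M_tx$. The second-moment bound gives uniform integrability, so the drifts converge to $\E\log|M^{(k)}x|\ge2$. This is a contradiction.

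It follows that $\E_t(\xi_{t+k}-\xi_t)\ge1-C_5\eps_t$ whenever $t+k\le T-t_0$. Summing over $t=0,k,2k,\dots$ and using $\E\xi_t^+\lesssim1$ gives $\sum_t\E\eps_t=\Omega(T)$. Now apply \eqref{eq:equiv} and \eqref{eq:sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
Let $f(s)=\E\log|D+e^sZ|$. Lemma~\ref{lem:f} gives the existence, uniqueness, and bounds for $q_{CE}$. It also gives $\lambda<0$ for $0<q<q_{CE}$, and $\lambda=\log|D|<0$ for $q=0$. These cases follow from Theorem~\ref{thm:sub}.

\emph{The drift.} Let $q\ge q_{CE}$ and $s=\frac12\log q$. Then $ACK\ne0$. Choose a constant $t_0$ such that $|K_t|\asymp1$ for $t\le T_0:=T-t_0$. Since $D_t=(AR-BS)/N_t$, we have $D_t=\omega_tD$, where $\omega_t=N/N_t$ and $|\log\omega_t|\lesssim\rho^{T-t}$. Put $\kappa_t=\Lambda_t/\omega_t\ne0$. By \eqref{eq:mult},
\[
\xh_{t+1}=\omega_t(D+\kappa_tZ_t)\xh_t,\qquad\log|\kappa_t|=s-b_t+O(\rho^{T-t}),
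\]
where
\[
b_t=\log\frac{\bsig}{\Sigma_t}+\frac12\log\Big(1+\frac{C^2K_t^2\Sigma_t\xh_t^2}{\sigma^2}\Big),\qquad
\min\{1,\xh_t^2\}\lesssim b_t\lesssim\Delta_t+\min\{\xh_t^2,|\xh_t|\}.
\]
In particular, $\xh_t\ne0$ almost surely for $t\le T_0$. As $f$ is $1$-Lipschitz,
\begin{equation}\label{eq:doob}
\xi_{t+1}-\xi_t=f(s-b_t)+\zeta_t+O(\rho^{T-t}).
\end{equation}
Here the error term is $\Fc_t$-measurable, and $\zeta_t=\log|D/\kappa_t+Z_t|-h(D/\kappa_t)$ with $h(a)=\E\log|a+Z|$. The fourth moment of $\log|a+Z|-\log\max\{1,|a|\}$ is bounded in $a$: use the bounded Gaussian density for $|a|\le1$, and \eqref{eq:ball} for $|a|>1$. Thus $\E_t\zeta_t=0$, $\E_t\zeta_t^4\lesssim1$, and $\E(\xi_{t+1}-\xi_t)^2\lesssim1$.

\emph{Above the threshold.} If $q>q_{CE}$, then $f(s)>0$ and $f(s-b_t)\ge f(s)-b_t$. Summing \eqref{eq:doob} gives $\sum_{t<T_0}\E b_t\ge T_0f(s)-O(1)$. Since $b_t\lesssim\eps_t$, \eqref{eq:equiv} and \eqref{eq:sum} give $R_T=\Theta(T)$.

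\emph{At the threshold.} Let $q=q_{CE}$ and $d_t=-f(s-b_t)\ge0$. Lemma~\ref{lem:f} gives $\min\{1,b_t\}\lesssim d_t\le b_t$, so $v_t^2\lesssim d_t\lesssim\xh_t^2+\Delta_t$. Put $\mathcal A=\sum_{t<T_0}d_t$ and $\mathcal M=\sum_{t<T_0}\zeta_t$. By \eqref{eq:equiv} and \eqref{eq:doob},
\begin{equation}\label{eq:reflect}
1+R_T\asymp1+\E\mathcal A,\qquad\mathcal A=\mathcal M-\xi_{T_0}+O(1),
\end{equation}
where the last term has a deterministic bound.

For the upper bound, \eqref{eq:basic} gives, for $1\le j\le t$,
\[
\xi_t^-v_{t-j}^2\lesssim\xi_{t-j}^-\xh_{t-j}^2+|\xi_t-\xi_{t-j}|\lesssim1+|\xi_t-\xi_{t-j}|.
\]
The expectation of the right side is $O(1+j)$. Since $\Delta_t=\sum_{j=1}^tA^{2(j-1)}v_{t-j}^2$ and $\xi_t^-\xh_t^2\le1$, we obtain $\E[\xi_t^-d_t]\lesssim1$. Expanding the square and using \eqref{eq:doob},
\[
\E\xi_{t+1}^2-\E\xi_t^2\le2\E[\xi_t^-d_t]+O(\rho^{T-t})\E|\xi_t|+\E(\xi_{t+1}-\xi_t)^2\lesssim1+T\rho^{T-t}.
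\]
Hence $\E\xi_{T_0}^2\lesssim T$, and \eqref{eq:reflect} gives $\E\mathcal A\lesssim\sqrt T$.

For the lower bound, use Lemma~\ref{lem:moments}(b) to fix $r$ with $\Prob(|\xh_t|\le r)\ge1/2$ for all $t$. On this event $D/\kappa_t$ lies in a fixed compact set. The variance of $\log|a+Z|$ is positive and continuous in $a$, so $\E\zeta_t^2\gtrsim1$. Thus $\E\mathcal M^2\gtrsim T_0$, while Burkholder's inequality gives $\E\mathcal M^4\lesssim T_0^2$. By H\"older's inequality,
\[
2\E\mathcal M^+=\E|\mathcal M|\ge(\E\mathcal M^2)^{3/2}(\E\mathcal M^4)^{-1/2}\gtrsim\sqrt{T_0}.
\]
Since $\mathcal A\ge0$, \eqref{eq:reflect} implies $\mathcal A\ge\mathcal M^+-\xi_{T_0}^+-O(1)$. Therefore $\E\mathcal A=\Omega(\sqrt T)$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:f}
Let $|D|<1$. The function $f(s)=\E\log|D+e^sZ|$ is $1$-Lipschitz and has a unique zero $s_*$. It is positive for $s>s_*$, and $-f(s_*-b)\gtrsim\min\{1,b\}$ for $b\ge0$. Moreover, $2<e^{2s_*}\le2e^{\gamma_E}-D^2$.
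\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density. The function $h(a)=\int\log|x|\,\varphi(a-x)\,dx$ is smooth and even, and integration by parts gives
\[
h''(a)+ah'(a)=-\int\log|x|\,\frac{d}{dx}\big(x\varphi(a-x)\big)\,dx=1.
\]
Thus $h'(a)=\int_0^ae^{(x^2-a^2)/2}dx$. For $a\ge0$, we have $0\le ah'(a)\le a\int_0^ae^{-a(a-x)/2}dx\le2$, so $|h''|\le1$. Since $f(s)=s+h(|D|e^{-s})$, we get $f'(s)=h''(|D|e^{-s})$. This proves the Lipschitz bound.

We have $h''(0)=1$, and $h'''=-h'<0$ at every positive zero of $h''$. Hence $h''$ has at most one positive zero, at which it changes from positive to negative. So $f'$ is either positive everywhere, or negative before one point and positive after it. Jensen's inequality gives $f(s)\le\frac12\log(D^2+e^{2s})$, so $\limsup_{s\to-\infty}f(s)<0$. Also $f(s)\to\infty$ as $s\to\infty$. It follows that $f$ has a unique zero $s_*$ and that $f'(s_*)>0$. Together with the bound at $-\infty$, this proves the sign statements.

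Finally, $h(0)=-\frac12(\gamma_E+\log2)$, and $a/(1+a^2)\le h'(a)\le a$ for $a\ge0$. The left inequality holds because the derivative of $e^{a^2/2}a/(1+a^2)$ is at most $e^{a^2/2}$. Integrating,
\[
\log(q+D^2)\le2f(\tfrac12\log q)+\gamma_E+\log2\le\log q+D^2/q.
\]
The left bound, also proved by \citet[Appendix~F]{source}, gives $e^{2s_*}\le2e^{\gamma_E}-D^2$. The right bound and $\gamma_E>1/2$ give $f(\frac12\log2)<0$.
\end{proof}

\section{Probing Policy}\label{app:probe}

We first deduce Theorem~\ref{thm:sep} from Proposition~\ref{prop:periodic}, using a potential that measures the distance between the true and shadow beliefs. We then construct $u^\circ$ by repeating a small profitable experiment.

\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
Tildes refer to the shadow process. Let $\chi_k$ be the indicator that block $k$ is active, and let $\mathcal D_k$ be the sum of $e_t-\tilde e_t$ over that block. By \eqref{eq:decomp}, $R_T(\pi^P,\CE)=-\sum_k\E\mathcal D_k$. Define
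\[
U_t=|\xh_t-\xt_t|^2+\|\Sigma_t-\tilde\Sigma_t\|^2,\qquad\Psi_k=U_{kL}+\sqrt{U_{kL}(1+|\xt_{kL}|^2)}.
\]
Note that $\Psi_0=0$. In the next two steps, the implied constants do not depend on $L$ or $\delta$.

\emph{Inactive blocks.} The two processes use the same actions. By Lemma~\ref{lem:moments}(b), $\E_{kL}(|\xt_t|^2+|K_t\xt_t|^2)\lesssim1+|\xt_{kL}|^2$ for $t\ge kL$. Lemma~\ref{lem:forget} and Cauchy--Schwarz give
\[
\E_{kL}|\mathcal D_k|\lesssim\Psi_k,\qquad\E_{kL}\Psi_{k+1}\lesssim\rho^L\Psi_k.
\]
The second bound is not needed for the last block.

\emph{Active blocks.} We have $|\xh_{kL}|^2\le2U_{kL}+2$. By Proposition~\ref{prop:periodic}, the conditional expected sum of $e_t$ over the block is at most $-gL+O(1+\Psi_k)$. For the shadow, $|\tilde v_t|\lesssim|\xt_t|$ and $\E_t|\xt_{t+1}|^2\lesssim|\xt_t|^2$. Given $L$, we can therefore choose $\delta=\delta(L)\in(0,1]$ so that $\sum_{j<L}\E_{kL}|\tilde v_{kL+j}|^2\le1$ in every active block. Since $c\ge0$, this choice gives
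\[
-\sum_{j<L}\E_{kL}\tilde e_{kL+j}\le\sum_{j<L}\E_{kL}\tr(Q\tilde\Delta_{kL+j})\le\tr(G\tilde\Delta_{kL})+\sum_{j<L}\E_{kL}G[\tilde v_{kL+j}]\lesssim1.
\]
Because $u^\circ$ is bounded, Lemma~\ref{lem:moments}(a) and (b) also give
\[
\E_{kL}\Psi_{k+1}\lesssim1+\E_{kL}|\xh_{(k+1)L}|^2+\E_{kL}|\xt_{(k+1)L}|^2\lesssim1+\rho^L\Psi_k.
\]

\emph{Summation.} We have found $C_6$, independent of $L$, such that with $\delta=\delta(L)$,
\[
\E_{kL}\mathcal D_k\le(C_6-gL)\chi_k+C_6\Psi_k,\qquad\E_{kL}\Psi_{k+1}\le C_6\rho^L\Psi_k+C_6\chi_k.
\]
Fix $L$ so large that $C_6\rho^L\le1/2$ and $gL\ge1+C_6+2C_6^2$. The second inequality gives $\sum_k\E\Psi_k\le2C_6\sum_k\E\chi_k$. The first then gives
\[
R_T(\pi^P,\CE)\ge\sum_k\E\chi_k=\sum_{k<\lfloor T/L\rfloor}\Prob(|\xt_{kL}|\le\delta).
\]
By Lemma~\ref{lem:moments}(b), there is $r$ with $\Prob(|\xt_t|\le r)\ge1/2$ for all $t$. By Lemma~\ref{lem:moments}(c), there are $\ell$ and $\theta>0$, independent of $T$, with $\Prob(|\xt_t|\le\delta)\ge\theta/2$ for $\ell\le t\le T$. The last sum is therefore $\Omega(T)$.
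\end{proof}

\subsection{Proof of Proposition~\ref{prop:periodic}}

\begin{proof}
By Lemma~\ref{lem:alt}, $\Lc_\sigma(0,\bar u)<0$ for some $\bar u\in\Uc$. By density, we may assume that $\bar u$ is uniformly bounded and vanishes from some deterministic time $\ell$ on.

Apply $a\bar u$ to the true filter from $(0,\bsig)$. As $a\downarrow0$, we have $\|\Delta_t\|=O(a^2)$ and $v_t=a\Phi\bar u_t/\sigma+O(a^3)$, uniformly over paths. Also $v_t=0$ for $t\ge\ell$. By \eqref{eq:total} and the stability of $A$,
\[
a^{-2}\sum_{t\ge0}\E e_t\longrightarrow\Lc_\sigma(0,\bar u)<0.
\]
Fix $a>0$ for which this absolutely convergent sum equals $-2\eta<0$.

For an integer $\ell'>\ell$, let $u^\circ$ restart $a\bar u$ at each multiple of $\ell'$, using the innovations from that time on. This control is bounded independently of $\ell'$. Starting from $(0,\bsig)$, Lemma~\ref{lem:moments}(a) gives $\E|\xh_t|^2\lesssim1$. During the last $\ell'-\ell$ steps of each period, $u_t=0$ and $v_t=0$. Hence, at the start of every period,
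\[
\E\big(|\xh_t|^2+\|\Delta_t\|^2\big)\lesssim\rho^{2(\ell'-\ell)}.
\]
Compare each period with a copy restarted from $(0,\bsig)$. By Lemma~\ref{lem:forget}, the expected excess cost of the period is $-2\eta+o(1)$ as $\ell'\to\infty$, uniformly over periods. Fix $\ell'$ so that it is at most $-\eta$, and put $g=\eta/\ell'$. An incomplete period contributes $O(1)$, so from $(0,\bsig)$ we have $\sum_{t<L}\E e_t\le-gL+O(1)$ for every $L$. By Lemma~\ref{lem:forget} again, starting from $(x,\Sigma)$ changes this sum by $O(1+|x|^2)$, uniformly in $L$.
\end{proof}

\end{document}
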